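# The Price of Feasibility in SI Diffusion History Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A reconstructed diffusion history should be *feasible*: it should match the observed snapshots, and every infection should have a possible cause. HERMES samples feasible histories but outputs their rounded average, which need not be feasible. We determine how much accuracy a feasible output must give up under the Susceptible–Infected (SI) model with a known rate $\beta$ on an undirected graph.

A posterior sample is feasible and has twice the mean squared error of the posterior mean. We show that if infection travels at most $s\le1$ hops per step, up to logarithmic slack, then the factor 2 can be replaced by $1+\big(\frac{1+s}{2}\big)^2+\varepsilon$, with an additive term $O_\varepsilon(\beta^{-2}\log^4 n)$ on $n$ nodes. The estimator needs only the posterior mean and one posterior sample. We then construct graphs of maximum degree three, with one known source, showing that this constant is optimal for every $s$. Hence, for each fixed maximum degree of at least three, the optimal factor up to the additive term is $5/4+\Theta(\beta)$. Without a speed limit or an additive term, the optimal factor is exactly 2 for every $\beta$. The lower bounds hold for snapshots drawn from the model and for estimators with unlimited computation. Proofs appear in Appendix A.

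**Keywords:** Graph Diffusion, History Reconstruction, Feasibility, Lower Bounds, First-Passage Percolation

## 1 Introduction

An epidemic or a rumor on a graph is often seen only through a few snapshots. Diffusion history reconstruction asks when each node was infected. To serve as an account of the outbreak, the answer must be feasible, since a node cannot catch the infection before any of its neighbors has it.

Zuo, Qiu, Chen, and Tong [10] include feasibility in their problem statement. Their method HERMES uses a Markov chain Monte Carlo (MCMC) proposal whose support is exactly the set of feasible histories. That guarantee concerns the samples. The output is the rounded posterior mean of the hitting times, and averaging can destroy feasibility: if the infection crossed one of several routes, the average may describe a history in which it crossed none. The follow-up method of Göktürk [5] also produces infections without a cause, and leaves constrained decoding open.

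We ask how far the guarantee can be extended from the samples to the output. Returning a single posterior sample doubles the mean squared error [2], and we know of no better general bound. Finding the right factor raises three difficulties. **(i) Nonconvexity:** each node needs only one earlier neighbor, and different samples choose different ones. **(ii) Unstructured posteriors:** an upper bound must hold after conditioning on any number of snapshots. **(iii) Typical data:** a lower bound must use snapshots that the model actually generates.

Our starting point is that an undirected transmission chain can also be traveled backward. If a sample takes time $\theta$ to get from $u$ to $v$, then the posterior mean at $v$ is at most about $\theta$ below the posterior mean at $u$. The midpoint of the sample and the mean is therefore almost nondecreasing along the sample's chains, and its error is $5/4$ times the optimum. We show that this observation, corrected for the speed of the infection, gives the exact answer.

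**Main contributions.** Write $\Phi(s):=1+\big(\frac{1+s}{2}\big)^2$. All results concern SI diffusion with a known rate on undirected graphs.

- **Feasible estimator.** From the posterior mean and one posterior sample, we compute a history that is always feasible. Under a speed limit $s$, its error is at most $\Phi(s)+\varepsilon$ times the unconstrained optimum, plus $O_\varepsilon(\beta^{-2}\log^4n)$ (Theorem 3.1).
- **Matching lower bound.** For every $\beta$, we give degree-three graphs with a known source on which every feasible estimator loses a factor $\Phi(\beta)-o(1)$. Thus $\Phi(s)$ cannot be lowered for any $s$. On these graphs, the output of HERMES with exact inference is infeasible with probability tending to one (Theorem 4.1).
- **Unrestricted graphs.** With no speed limit and no additive term, no factor below 2 is possible, even with a bounded timespan (Theorem 4.3).

**Table 1: Nomenclature.**

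| Symbol | Definition |
|---|---|
| $\mathcal V,\mathcal E,n$ | nodes, edges, number of nodes |
| $\beta,\ T,\ \mathcal O$ | infection rate, timespan, observed snapshots |
| $\mathbf h,\ \boldsymbol\mu$ | hitting times and their posterior mean |
| $[a_u,b_u]$ | the window for $h_u$ given by $\mathcal O$ |
| $w_e,\ d$ | edge delays and their shortest-path metric |
| $\kappa_s$ | slack of the speed limit $s$ |
| $R^*,\ R_{\rm feas}$ | optimal risk without and with feasibility |

## 2 Problem Definition

This section fixes the model and the quantity to be bounded. Table 1 lists the notation.

### 2.1 Preliminaries

**SI diffusion.** Let $(\mathcal V,\mathcal E)$ be an undirected graph with $n$ nodes and at least one edge, and let $\beta\in(0,1)$. A set $\mathcal A$ of sources is infected at time 0. At each step, each infected node infects each susceptible neighbor independently with probability $\beta$. The hitting time $h_u$ is the time at which $u$ is infected, or $T+1$ if this does not happen by time $T$.

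**Observations.** The observation $\mathcal O$ consists of the infected sets at times $1\le t_1<\dots<t_K=T$. We allow two settings. With *known sources*, $\mathcal O$ also contains $\mathcal A$. This is the situation in any segment between two snapshots. With *unknown sources*, $\mathcal A$ is drawn from a known prior that gives every set positive probability, as in [10, Eq. (6)].

**Feasibility.** The observations of node $u$ confine $h_u$ to a window $[a_u,b_u]$ with integer endpoints. An integer vector $\mathbf f$ is *feasible* if it has positive posterior probability. Equivalently, $f_u\in[a_u,b_u]$ for all $u$, and every $u$ with $1\le f_u\le T$ has a neighbor $v$ with $f_v<f_u$.

**Delays and speed.** We use the standard first-passage representation. Give the edges independent geometric delays $w_e\in\{1,2,\dots\}$ of mean $1/\beta$, independent of $\mathcal A$. If $d$ is their shortest-path metric, then $h_u=\min\{d(\mathcal A,u),T+1\}$. For a path $P$, let $|P|$ be its number of edges and $w(P)$ its total delay. For $s\in(0,1]$, define

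$$Z_s:=\max_{P\text{ simple}}\big(|P|-s\,w(P)\big),\qquad \kappa_s:=(\mathbb E Z_s^2)^{1/2}. \tag{1}$$

Paths with no edges are allowed, so $Z_s\ge0$. We call $s$ a *speed limit* for a family of instances if $\kappa_s=O(\log n)$.

**Lemma 2.1 (speed and degree).** *If the maximum degree is at most $\Delta$ and $s=\min\{1,6\beta\Delta\}$, then $\kappa_s=O(\log n)$, with an absolute constant.*

### 2.2 Problem Statement

Let $\|\mathbf x\|^2:=\frac1n\sum_u x_u^2$. An *estimator* $\mathbf f$ is a possibly randomized function of $\mathcal O$, and its *risk* is $R(\mathbf f):=\mathbb E\|\mathbf f-\mathbf h\|^2$. This equals $2(T+1)^2$ times the expected square of the NRMSE metric in [10]. With $\boldsymbol\mu:=\mathbb E[\mathbf h\mid\mathcal O]$ and $R^*:=R(\boldsymbol\mu)$,

$$R(\mathbf f)=R^*+\mathbb E\|\mathbf f-\boldsymbol\mu\|^2. \tag{2}$$

With exact parameters and exact inference, HERMES outputs $\operatorname{round}(\boldsymbol\mu)$. By Eq. (2), this is the best integer-valued estimator, and its risk is at most $R^*+1/4$.

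**Problem 2.2 (price of feasibility).** *Let $R_{\rm feas}$ be the least risk of an estimator whose output is always feasible. How large can $R_{\rm feas}$ be relative to $R^*$?*

Applying Eq. (2) to a posterior sample gives the baseline $R_{\rm feas}\le2R^*$.

## 3 Feasible Reconstruction via Partial Averaging

Sec. 3.1 describes the estimator, Sec. 3.2 states its guarantee, and Sec. 3.3 gives its cost.

### 3.1 The Estimator

We move a posterior sample toward the mean and then repair it along a transmission forest of the sample.

> **Algorithm 1** Partial averaging
>
> **Input:** the graph; the windows; $\boldsymbol\mu$; a posterior sample $\tilde{\mathbf h}$; $s\in(0,1]$; $\eta\in(0,1)$.
>
> **Output:** a feasible history.
>
> 1. Set $\lambda:=\min\{1,\frac{1+s}2+\eta\}$ and $\mathbf g:=\lambda\tilde{\mathbf h}+(1-\lambda)\boldsymbol\mu$.
> 2. Each $v$ with $1\le\tilde h_v\le T$ independently picks a parent $\pi(v)$, uniformly among its neighbors $u$ with $\tilde h_u<\tilde h_v$. This gives a forest on the infected nodes, rooted at the sample's sources.
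> 3. From the leaves to the roots, set $\hat g_u:=\min\{\lfloor g_u\rfloor,\ \min_{v:\pi(v)=u}(\hat g_v-1)\}$.
> 4. From the roots to the leaves, set $\hat a_v:=\max\{a_v,\ \hat a_{\pi(v)}+1\}$, with $\hat a_v:=0$ at roots.
> 5. Set $f_u:=\max\{\hat a_u,\hat g_u\}$ on the forest and $f_u:=T+1$ elsewhere.
> 6. Return $\mathbf f$ if the sources are known. Otherwise return the vector $\mathbf f'$ defined next.

**Unknown sources.** In this setting a root may receive a positive time and so lose its status as a source. Let $G_1$ be the subgraph induced by the nodes infected by time $t_1$, and let $\operatorname{dist}$ be its hop distance. Put $r:=\lceil\eta^{-2}\rceil$. Let $\Lambda$ be the least positive integer such that each of $\mathbf f,\tilde{\mathbf h},\boldsymbol\mu$ changes by at most $\Lambda$ across every edge of $G_1$.

Call a root $z$ *late* if $f_z>4r\Lambda$. Choose a maximal set $\mathcal A'$ of late roots with pairwise distances greater than $2r$. For each $x$ within distance $2r$ of $\mathcal A'$, set

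$$f'_x:=\min\{f_z-4r\Lambda+\operatorname{dist}(z,x):\ z\in\mathcal A',\ \operatorname{dist}(z,x)\le2r\}. \tag{3}$$

Set $f'_x:=f_x$ at all other nodes. Finally, reset $f'_z:=0$ on $\mathcal A'$ and on all roots that are not late.

### 3.2 Risk Guarantee

**Theorem 3.1 (upper bound).** *There is an absolute constant $C$ such that, for every SI instance of Sec. 2.1, the output $\hat{\mathbf h}$ of Algorithm 1 is always feasible and*

$$\sqrt{R(\hat{\mathbf h})-R^*}\le\Big(\frac{1+s}2+2\eta\Big)\sqrt{R^*}+\frac{C}{\eta^{3}}\Big(\kappa_s+\frac{\log^2n}{\beta}\Big). \tag{4}$$

*Consequently, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $s\in(0,1]$,*

$$R_{\rm feas}\le(\Phi(s)+\varepsilon)R^*+C_\varepsilon\big(\kappa_s^2+\beta^{-2}\log^4n\big). \tag{5}$$

The additive term does not depend on the timespan, the observation times, or the prior.

### 3.3 Complexity Analysis

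Given its inputs, steps 1–5 of Algorithm 1 use $O(n+|\mathcal E|)$ arithmetic operations. The repair for unknown sources uses at most $n$ breadth-first searches. The inputs $\boldsymbol\mu$ and $\tilde{\mathbf h}$ are the objects that the MCMC stage of HERMES approximates. We assume that they are exact, and we make no claim about mixing time.

## 4 Lower Bounds for Feasible Reconstruction

Sec. 4.1 shows that the constant in Eq. (5) is optimal. Sec. 4.2 treats unrestricted graphs.

### 4.1 A Matching Example of Degree Three

**Theorem 4.1 (lower bound).** *Fix $\beta\in(0,1)$. There are graphs of maximum degree three with $n\to\infty$, each with one known source and one further snapshot at time $T$, such that:*

1. *every $s\in(\beta,1]$ is a speed limit;*
2. *$R^*=\Theta(n^{3/13})$ and $R_{\rm feas}/R^*\to\Phi(\beta)$;*
3. *$\operatorname{round}(\boldsymbol\mu)$ is infeasible with probability $1-o(1)$.*

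Taking $\beta$ just below a given $s$ shows that no smaller constant can replace $\Phi(s)$ in Eq. (5).

**Construction.** Let $k\to\infty$ through powers of two, and put

$$L:=k^{40},\quad W:=L^{3/2},\quad \ell:=L^{5/2},\quad N:=L^5,\quad T:=\lceil\ell/\beta+L^{1.3}\rceil .$$

All trees below are complete binary trees.

- The source is the root of a tree with $k$ leaves.
- There are $k$ *gates*, each a tree with $N$ leaves. *Feeder* $i$ is a path of $\ell$ edges from leaf $i$ of the source tree to the root of gate $i$.
- There are $N$ *hubs*. Each consists of a tree with $k$ leaves and a tree with $W$ leaves, whose roots are joined by an edge. The $W$ leaves are its *pendants*.
- *Route* $(i,c)$ is a path of $L$ edges from leaf $c$ of gate $i$ to leaf $i$ of the $k$-leaf tree of hub $c$.
- The *clock* is a path of $T$ further nodes attached to one pendant of hub 1.

**Why the constant appears.** One feeder usually wins by a wide margin. The infection runs down the winner's routes, reaches the hubs at about the same time $\tau$, and runs up all other routes. The clock reveals $\tau$, but the snapshot does not reveal the winner.

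At distance $z$ from a hub, the posterior mean is about $\tau+z/\beta$. On the winning route the truth is about $\tau-z/\beta$, an error of $2z/\beta$. A feasible history must bring the infection to each hub along some route, and the pendants make it too costly to delay the hub. On that route its times are at most about $\tau-z$, which is $z/\beta+z$ below the mean. The squared ratio of the two deviations is $\big(\frac{1+\beta}2\big)^2$.

Combining Lemma 2.1 with Theorems 3.1 and 4.1 gives the following.

**Corollary 4.2 (bounded degree).** *Fix $\Delta\ge3$. Let $c(\beta,\Delta)$ be the infimum of all $c$ such that $R_{\rm feas}\le cR^*+O_{c,\beta,\Delta}(\log^4n)$ on all SI instances with rate $\beta$ and maximum degree at most $\Delta$. Then*

$$\Phi(\beta)\le c(\beta,\Delta)\le\Phi(\min\{1,6\beta\Delta\}).$$

*In particular, $c(\beta,\Delta)=5/4+\Theta(\beta)$ as $\beta\to0$. The lower bound remains true if $\log^4n$ is replaced by $n^{1/5}$.*

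### 4.2 Unrestricted Graphs

**Theorem 4.3 (factor two).** *For every $\beta\in(0,1)$ and $\varepsilon>0$, there are a timespan $T$ and arbitrarily large graphs, with known sources and one further snapshot at time $T$, such that*

$$R_{\rm feas}\ge(2-\varepsilon)\,R(\operatorname{round}(\boldsymbol\mu))\quad\text{and}\quad R^*>0 .$$

*Hence the supremum of $R_{\rm feas}/R^*$ over all instances with rate $\beta$ and $R^*>0$ is exactly 2.*

The comparison is with the rounded mean, so the loss comes from feasibility and not from integrality.

## 5 Related Work

History reconstruction has been approached through likelihood maximization [8], temporal Steiner trees [7], and Bayesian inference on random graphs [4]. DITTO [6] introduced the rounded posterior mean of the hitting times as a reconstruction from one snapshot. HERMES [10] extended it to several snapshots with a proposal of exact support. Göktürk [5] reports comparable aggregate accuracy without MCMC, and finds that 7.5% of the SI infections reconstructed by the fixed-rate variant of that method have no infected neighbor at the preceding step. To our knowledge, none of these works bounds the error that feasibility forces.

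The closest general results come from image restoration. Blau and Michaeli [2] show that reproducing the distribution of the signal costs at most a factor 2 in mean squared error. Freirich, Michaeli, and Meir [3] interpolate linearly between the posterior mean and an estimator with the correct distribution, trading error against Wasserstein distance. Step 1 of Algorithm 1 uses the same kind of interpolation. Our contribution is to determine how far it can go while a hard constraint can still be restored cheaply, and to show that no other estimator has a better worst-case constant.

Two tools are borrowed. Lemma A.1 is an exponential-moment version of the martingale argument of Aldous [1]. Steps 3–4 use monotone envelopes of the kind familiar from uniform-norm isotonic regression [9].

## 6 Conclusion & Discussion

For SI diffusion on undirected graphs with speed limit $s$, the worst-case price of feasibility is $1+\big(\frac{1+s}2\big)^2$, up to a polylogarithmic additive term at a fixed rate. It tends to $5/4$ for slow diffusion. Without a speed limit or an additive term, it is 2.

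The results have several limitations. Theorem 3.1 improves on posterior sampling only when $s<1$ and $R^*$ dominates the additive term. It therefore concerns long, uncertain histories, and gives no improvement on short benchmarks such as those of [10]. We do not know whether the additive term can be removed. We also do not determine $c(\beta,\Delta)$ exactly for a fixed $\beta$. Finally, the upper bound does not cover diffusion with recovery, where a chain may fail to transmit backward.

## References

[1] David J. Aldous. 2016. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. arXiv:1604.06418.

[2] Yochai Blau and Tomer Michaeli. 2018. The perception-distortion tradeoff. In *CVPR*. 6228–6237.

[3] Dror Freirich, Tomer Michaeli, and Ron Meir. 2021. A theory of the distortion-perception tradeoff in Wasserstein space. arXiv:2107.02555.

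[4] Davide Ghio, Antoine Aragon, Indaco Biazzo, and Lenka Zdeborová. 2023. Bayes-optimal inference for spreading processes on random networks. arXiv:2303.17704.

[5] Gökhan Göktürk. 2026. Algorithmic simplification for million-vertex diffusion history reconstruction. arXiv:2608.28955.

[6] Ruizhong Qiu, Dingsu Wang, Lei Ying, H. Vincent Poor, Yifang Zhang, and Hanghang Tong. 2023. Reconstructing graph diffusion history from a single snapshot. In *KDD*. 1978–1988.

[7] Polina Rozenshtein, Aristides Gionis, B. Aditya Prakash, and Jilles Vreeken. 2016. Reconstructing an epidemic over time. In *KDD*.

[8] Emre Sefer and Carl Kingsford. 2016. Diffusion archeology for diffusion progression history reconstruction. *Knowledge and Information Systems* 49, 2, 403–427.

[9] Vasant A. Ubhaya. 1974. Isotone optimization. I. *Journal of Approximation Theory* 12.

[10] Yijing Zuo, Ruizhong Qiu, Lingjie Chen, and Hanghang Tong. 2026. Graph diffusion history reconstruction via feasibility-aware Markov chain Monte Carlo estimation. In *KDD*. doi:10.1145/3770855.3818096.

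## A Theoretical Proofs

### A.1 Proof of Lemma 2.1

If $s=1$, then $Z_s=0$ because all delays are at least 1. Otherwise $s=6\beta\Delta$. For $x>0$, the event $Z_s\ge x$ requires a simple path with $j\ge x$ edges and delay at most $j/s$. For a fixed path, this means at least $j$ successes in $\lfloor j/s\rfloor$ trials, which has probability at most

$$\binom{\lfloor j/s\rfloor}{j}\beta^j\le(e\beta/s)^j\le(2\Delta)^{-j}.$$

There are at most $n\Delta^j$ paths with $j$ edges. Hence $\Pr[Z_s\ge x]\le2n\,2^{-x}$, and $\kappa_s=O(\log n)$. ∎

### A.2 Proof of Theorem 3.1

Let $w_{\max}:=\max_e w_e$ and $\omega:=(\mathbb Ew_{\max}^2)^{1/2}$. A union bound over geometric tails gives $\omega=O(\beta^{-1}\log n)$. For $u,v$ in the same component, let $\rho(u,v):=\mathbb E\,d(u,v)$. Taking the maximum over all such pairs, including $u=v$, define

$$X:=\max_{u,v}\ \max\{\rho(u,v)-(1+\eta)d(u,v),\ \ d(u,v)-(1+\eta)\rho(u,v)\}\ \ge0 .$$

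**Lemma A.1 (concentration).** $(\mathbb EX^2)^{1/2}=O(\eta^{-1}\omega\log n)$.

*Proof.* Fix $u,v$. Run the diffusion from $\{u\}$ with no time limit. Let $\mathcal I_t$ be the infected set, and let $\theta=d(u,v)$ be the time at which it first contains $v$. Put $\varphi(\mathcal I):=\mathbb E\,d(\mathcal I,v)$ for a fixed set $\mathcal I$, and $D_t:=\varphi(\mathcal I_t)-\varphi(\mathcal I_{t+1})$. Then $\sum_{t<\theta}D_t=\rho$, where $\rho=\rho(u,v)$.

The function $\varphi$ is nonincreasing, and every node of $\mathcal I_{t+1}$ is in or adjacent to $\mathcal I_t$. Hence $0\le D_t\le\mathbb Ew_{\max}\le\omega$. By the Markov property, $D_t$ has conditional mean 1 given the past when $t<\theta$. By convexity, for any real $\alpha$, the conditional mean of $e^{\alpha D_t/\omega}$ is then at most

$$1+(e^\alpha-1)/\omega\le\exp\big((e^\alpha-1)/\omega\big).$$

Optional stopping for nonnegative supermartingales gives

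$$\mathbb E\exp\Big(\frac{\alpha\rho-(e^\alpha-1)\theta}{\omega}\Big)\le1 .$$

Take $\alpha=\eta$ and use $e^\eta-1\le\eta(1+\eta)$. Then take $\alpha=-\eta$ and use $1-e^{-\eta}\ge\eta/(1+\eta)$. By Markov's inequality, each of $\rho-(1+\eta)\theta$ and $\theta-(1+\eta)\rho$ exceeds $x\ge0$ with probability at most $e^{-\eta x/(2\omega)}$. Therefore $\Pr[X>x]\le2n^2e^{-\eta x/(2\omega)}$, and integration finishes the proof. ∎

We now prove the theorem.

**Part I (coupling).** By Eq. (2), the risk depends only on the joint law of $\mathcal O$ and the output. The pair $(\mathcal O,\tilde{\mathbf h})$ has the same law as $(\mathcal O,\mathbf h)$. In bounding $\mathbb E\|\hat{\mathbf h}-\boldsymbol\mu\|^2$, we may thus take $\tilde{\mathbf h}=\mathbf h$.

Given $\mathbf h$, consider the neighbors that successfully transmit to $v$ at step $h_v$. They form a nonempty random subset of the earlier neighbors of $v$. Its law is invariant under permutations of those neighbors, and the subsets for different $v$ are independent. Choosing a uniform member of each subset therefore reproduces step 2. So we may also assume that

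$$h_v-h_{\pi(v)}=w_{\{\pi(v),v\}}\quad\text{on every edge of the forest.}$$

**Part II ($\mathbf g$ is almost increasing).** Let $B:=Z_s+2X+\mathbb E[X\mid\mathcal O]$. We claim that if $u$ is an ancestor of $v$ at $j\ge0$ edges from it, then

$$g_v-g_u\ge j-B. \tag{6}$$

Let $\theta:=h_v-h_u$, which is the delay of the forest path from $u$ to $v$. If $\lambda=1$, then $g_v-g_u=\theta\ge j$. Assume now that $\lambda<1$.

Both nodes are observed to be infected by time $T$, and the graph is undirected. Hence $h_u-h_v\le d(u,v)$ in every outcome consistent with $\mathcal O$. Using the definition of $X$ twice, together with $d(u,v)\le\theta$,

$$\mu_u-\mu_v\le(1+\eta)\rho(u,v)+\mathbb E[X\mid\mathcal O]\le(1+3\eta)\theta+2X+\mathbb E[X\mid\mathcal O].$$

Since $2\lambda-1=s+2\eta$ and $1-\lambda\le\frac12$, we have $\lambda-(1-\lambda)(1+3\eta)\ge s$. It follows that

$$g_v-g_u=\lambda\theta-(1-\lambda)(\mu_u-\mu_v)\ge s\theta-2X-\mathbb E[X\mid\mathcal O].$$

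By Eq. (1), $s\theta\ge j-Z_s$. This proves Eq. (6).

**Part III (known sources).** Both $\hat{\mathbf g}$ and $\hat{\mathbf a}$ increase by at least 1 from parent to child, and so does $\mathbf f$. Induction from the roots gives $a_u\le\hat a_u\le h_u\le b_u$. Also $\hat g_u\le g_u\le b_u$. Thus $\mathbf f$ respects the windows, and every non-root of the forest has an earlier neighbor.

For some descendant $v$ of $u$ at $j\ge0$ edges, we have $\hat g_u=\lfloor g_v\rfloor-j$. By Eq. (6), this is at least $g_u-B-1$. For some ancestor $x$ of $u$ at $j'\ge0$ edges, we have $\hat a_u=a_x+j'\le g_x+j'\le g_u+B$. Outside the forest, $f_u=g_u=T+1$. Therefore

$$\max_u|f_u-g_u|\le B+1,\qquad \|\mathbf f-\boldsymbol\mu\|\le\lambda\|\mathbf h-\boldsymbol\mu\|+B+1. \tag{7}$$

With known sources, each root has the window $[0,0]$, so $\mathbf f$ is feasible. By Lemma A.1 and Jensen's inequality,

$$(\mathbb EB^2)^{1/2}\le\kappa_s+O(\eta^{-1}\beta^{-1}\log^2n).$$

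Minkowski's inequality applied to Eq. (7) gives Eq. (4).

**Part IV (unknown sources).** Eq. (7) still holds. All roots lie in $G_1$, whose nodes have the window $[0,t_1]$. Each term in the minimum in Eq. (3) is positive and lies in $[f_x-6r\Lambda,\ f_x]$. Hence $\mathbf 0\le\mathbf f'\le\mathbf f$, the windows are respected, and $f_x-f'_x\le6r\Lambda$ for $x\notin\mathcal A'$.

Consider a node $x$ with $1\le f'_x\le T$. If Eq. (3) set its value, then the next node on a shortest path to the minimizing $z$ has a smaller value. Otherwise $x$ is not a root, because every late root is within distance $2r$ of $\mathcal A'$. In that case its parent has a smaller value. Every source set has positive prior probability, so $\mathbf f'$ is feasible.

It remains to bound the error $|f'_z-\mu_z|=\mu_z$ at $z\in\mathcal A'$. Let $\bar w:=\mathbb E[w_{\max}\mid\mathcal O]$.

*Case 1: the component of $z$ in $G_1$ has fewer than $r$ nodes.* In every outcome consistent with $\mathcal O$, the transmission chain from a source to $z$ lies in this component. Hence $\mu_z\le r\bar w$.

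*Case 2: the component has at least $r$ nodes.* The ball $\mathcal B_z$ of radius $r$ about $z$ then has at least $r$ nodes. Since $h_z=0$, every $x\in\mathcal B_z$ satisfies $\mu_z\le|\mu_x-h_x|+2r\Lambda$. Hence

$$\mu_z\le\Big(\frac1r\sum_{x\in\mathcal B_z}(\mu_x-h_x)^2\Big)^{1/2}+2r\Lambda .$$

These balls are disjoint, and $r^{-1/2}\le\eta$. Combining both cases with Eq. (7) by the triangle inequality,

$$\|\mathbf f'-\boldsymbol\mu\|\le(\lambda+\eta)\|\mathbf h-\boldsymbol\mu\|+B+1+8r\Lambda+r\bar w .$$

Across an edge of $G_1$, the vector $\mathbf h$ changes by at most $w_{\max}$ and $\boldsymbol\mu$ by at most $\bar w$. By Eq. (7), $\Lambda\le2B+3+w_{\max}+\bar w$. Minkowski's inequality again gives Eq. (4).

Finally, Eq. (5) follows by squaring Eq. (4), using $(x+y)^2\le(1+\eta)x^2+(1+\eta^{-1})y^2$, and taking $\eta$ small in terms of $\varepsilon$. ∎

### A.3 Proof of Theorem 4.1

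Constants may depend on $\beta$, and in Part I also on $s$. The *core* $\mathcal C$ consists of the gates, routes, and hubs. It has $\Theta(NW)$ nodes, and only $O(k\ell)$ nodes lie outside it. Thus $n=\Theta(L^{13/2})$. Write $|\mathbf x|^2:=\sum_{u\in\mathcal C}x_u^2$.

Define the *height* $z_u$ of a core node to be 0 on hubs and $L$ on gates. On a route, it is the number of edges to the hub end. Nodes of gate $i$ and interior nodes of the routes $(i,c)$ have *index* $i$.

**Part I (speed).** Mark a middle edge of each feeder and each route. The unmarked edges form a forest. A simple path is therefore determined by its endpoints and its sequence of directed marked edges. A simple path with $j$ edges contains at most $1+2j/L$ marked edges, so there are at most $n^2(3n)^{1+2j/L}$ such paths.

For $s>\beta$, a Chernoff bound shows that each has delay at most $j/s$ with probability at most $e^{-\gamma j}$, for a constant $\gamma>0$. Since $(\log n)/L\to0$, summing over $j\ge x$ gives $\Pr[Z_s\ge x]=O(n^3e^{-\gamma x/2})$. This proves claim 1.

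**Part II (typical hitting times).** Call the delays *regular* if both of the following hold:

- every edge has delay at most $\log^2L$;
- every $j$-edge subpath of a feeder, a route, or the clock has delay within $\sqrt j\log^2L$ of $j/\beta$.

By Bernstein's inequality and a union bound, the delays are regular with probability $1-e^{-\Omega(\log^2L)}$. Assume regularity for the rest of this part. Write $\approx$ for equality up to $O(\sqrt L\log^2L)$. Crossing any of the trees takes time $O(\log^3L)\approx0$.

Let $\sigma_i$ be the delay of feeder $i$. Put $\sigma:=\min_i\sigma_i$ and $\tau:=\sigma+L/\beta$. Every path from the source to a hub crosses a whole feeder and a whole route, and the fastest feeder leads to every hub. So every hub node is infected at time $\approx\tau$.

Gate $i$ is reached through its feeder or from a hub, at time $\approx\min\{\sigma_i,\tau+L/\beta\}$. A route node is reached from one of the two ends of its route. Thus a node $u$ of index $i$ is infected at time

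$$\approx\min\{\tau+z_u/\beta,\ \ \tau-z_u/\beta+\sigma_i-\sigma\}. \tag{8}$$

Each $\sigma_i$ equals $\ell/\beta+O(L^{5/4}\log^2L)$. Hence all nodes outside the clock are infected by time $T$. We call a snapshot with this property *saturated*.

Let $x$ be the number of infected clock nodes at time $T$, and put $\hat\tau:=T-x/\beta$. This defines a function of $\mathcal O$ on all outcomes. The clock starts at time $\approx\tau$ and runs for $O(L^{1.3})$ steps, so $x=O(L^{1.3})$. Regularity then gives

$$|\hat\tau-\tau|=O(L^{0.65}\log^2L)=O(L^{0.7}). \tag{9}$$

**Part III (the winner is hidden).** Let $I$ minimize $\sigma_i$, with ties broken uniformly. Label the indices by binary strings. XOR with a fixed string acts on the source tree and on the $k$-leaf tree of every hub. It extends to a graph automorphism that permutes the feeders, gates, and routes.

These automorphisms act transitively on the indices. They fix the source and every saturated snapshot. Hence $I$ is uniform given any saturated snapshot. On the other snapshots, redefine $I$ as a fresh uniform index. Then $I$ is uniform and independent of $\mathcal O$.

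For a core node $u$, let $H^i_u:=\hat\tau-z_u/\beta$ if $u$ has index $i$, and $H^i_u:=\hat\tau+z_u/\beta$ otherwise. We claim that

$$\mathbb E|\mathbf h-\mathbf H^I|^2=o(NL^3). \tag{10}$$

There are three contributions.

- Suppose the delays are regular and the $\sigma_i$ differ pairwise by at least $2L/\beta$. By Eqs. (8) and (9), each coordinate of $\mathbf h-\mathbf H^I$ is $O(L^{0.7})$. This contributes $O(NWL^{1.4})=O(NL^{2.9})$.
- By the Berry–Esseen theorem, two of the $\sigma_i$ are within $2L/\beta$ with probability $O(k^2L/\sqrt\ell)=O(k^2L^{-1/4})$. With regular delays, the hub coordinates are still $O(L^{0.7})$, and the other $O(NkL)$ coordinates are $O(L)$. The extra contribution is $O(k^3NL^{11/4})=o(NL^3)$.
- Irregular delays contribute $o(1)$, since all coordinates are always $O(T)$.

This proves Eq. (10).

The average of the vectors $\mathbf H^i$ has coordinates $\bar H_u=\hat\tau+(1-2/k)z_u/\beta$. Their variance is

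$$V:=\mathbb E|\mathbf H^I-\bar{\mathbf H}|^2=\frac1k\Big(1-\frac1k\Big)\sum_{u\in\mathcal C}\Big(\frac{2z_u}\beta\Big)^2=(1+o(1))\frac{4NL^3}{3\beta^2}.$$

Any estimator $\mathbf f$ is independent of $I$ given $\mathcal O$. Therefore $\mathbb E|\mathbf f-\mathbf H^I|^2=V+\mathbb E|\mathbf f-\bar{\mathbf H}|^2$. By Eq. (10) and Minkowski's inequality, uniformly in $\mathbf f$,

$$\big(\mathbb E|\mathbf f-\mathbf h|^2\big)^{1/2}=\big(V+\mathbb E|\mathbf f-\bar{\mathbf H}|^2\big)^{1/2}+o(\sqrt V). \tag{11}$$

Estimating the times outside the core by zero costs $O(k\ell T^2)=O(kL^{7.5})=o(V)$. Hence $nR^*=(1+o(1))V$, and $R^*=\Theta(L^{3/2})=\Theta(n^{3/13})$.

**Part IV (the cost of feasibility).** Fix a saturated snapshot, a feasible $\mathbf f$, and a hub. Put $\delta:=L^{0.9}$. We bound the contribution of this hub and the interiors of its routes to $|\mathbf f-\bar{\mathbf H}|^2$.

*Case 1: all its pendants have $f_u>\hat\tau+\delta$.* They contribute at least $W\delta^2=L^{3.3}$.

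*Case 2: some pendant has $f_u\le\hat\tau+\delta$.* By feasibility, there is a path from this pendant to the source along which $\mathbf f$ drops by at least 1 per edge. The path is simple, so it traverses a whole route of this hub. The node of height $z$ on that route has $f$-value at most $\hat\tau+\delta-z$. The route contributes at least

$$\sum_{z=1}^{L-1}\Big(\Big(1-\frac2k\Big)\frac z\beta+z-\delta\Big)_+^2=(1-o(1))\frac{(1+\beta)^2L^3}{3\beta^2}.$$

The bound in Case 1 is the larger one for large $L$. Summing over the $N$ hubs,

$$|\mathbf f-\bar{\mathbf H}|^2\ge(1-o(1))\Big(\frac{1+\beta}2\Big)^2V. \tag{12}$$

The snapshot is saturated with probability $1-o(1)$. Eqs. (11) and (12) thus give $R_{\rm feas}\ge(\Phi(\beta)-o(1))R^*$. For the matching upper bound, apply Eq. (5) with any fixed $s>\beta$. Its additive term is $o(R^*)$ by Part I. Letting $s\downarrow\beta$ and $\varepsilon\downarrow0$ proves claim 2.

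**Part V (the rounded mean).** On the core, $\boldsymbol\mu-\bar{\mathbf H}=\mathbb E[\mathbf h-\mathbf H^I\mid\mathcal O]$. Rounding changes each of the $O(NW)=o(V)$ coordinates by at most $1/2$. By Jensen's inequality and Eq. (10),

$$\mathbb E|\operatorname{round}(\boldsymbol\mu)-\bar{\mathbf H}|^2=o(V).$$

By Markov's inequality, with probability $1-o(1)$ the snapshot is saturated and $\operatorname{round}(\boldsymbol\mu)$ violates Eq. (12). This proves claim 3. ∎

### A.4 Proof of Theorem 4.3

**Part I (construction).** Fix $k\ge2$ with $2(1-1/k)^2>2-\varepsilon$. Fix $j\ge1$ with $p:=\beta^j\le k^{-2}$, and put $T:=j+2$. Let $N\to\infty$ and $q:=\lceil\log^2N\rceil$.

- There are $q$ sources. From one of them start $k$ otherwise disjoint *chains* of $j$ edges. The last node of chain $i$ is *gate* $i$.
- There are $N$ *blocks*, each with $k$ *relays* and $q$ *witnesses*. Relay $i$ is adjacent to gate $i$ and to all witnesses of its block.
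- A *timer* consists of $T-1$ layers of $q$ nodes. Consecutive layers are completely joined, with the sources serving as layer 0. Each non-source chain node is joined to the last layer of its own timer. All relays are joined to the last layer of one further timer.

The witnesses are $T$ hops from the sources, so the snapshot determines their hitting times. The relays are $T-1$ hops from the sources, and the unique shortest path to a relay follows its chain. Call a relay *early* if it is infected at time $T-1$. This happens exactly when all edges of that path have delay 1, which has probability $p\beta$.

Call a block *active* if it has an infected witness. An active block has an early relay. By a union bound, both of the following hold except with probability $O(n)(1-\beta)^q$, which is smaller than any inverse polynomial in $N$:

- layer $t$ of every timer is infected by time $t$, and all non-witnesses are infected by time $T$;
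- every block with an early relay is active.

**Part II (without feasibility).** Consider the integer estimator that gives the sources and witnesses their known times and all other nodes the time $T$. The relays contribute $Nkp\beta+o(1)$ to its expected total squared error. The chains and timers contribute $O(q)$. Since the rounded mean is the best integer estimator,

$$nR(\operatorname{round}(\boldsymbol\mu))\le(1+o(1))Nkp\beta .$$

**Part III (with feasibility).** Let $\mathcal F$ be the event that exactly one gate is infected at time $j$. Then

$$\Pr[\mathcal F]=kp(1-p)^{k-1}\ge kp(1-1/k).$$

Given $\mathcal F$, the expected number of active blocks is $(1-o(1))\beta N$.

Condition on $\mathcal F$ and on a snapshot in which all non-witnesses are infected. Permuting the $k$ indices preserves both conditions, so the index of the gate infected at time $j$ is uniform. In each active block, exactly the relay with that index is early.

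A feasible output must assign a time at most $T-1$ to some number $y\ge1$ of the relays in each active block. The expected number of these $k$ relays that it misclassifies as early or not early is

$$y+1-2y/k\ge2-2/k .$$

Each costs at least 1 in squared error. Therefore

$$nR_{\rm feas}\ge\big(2(1-1/k)^2-o(1)\big)Nkp\beta .$$

Comparing with Part II proves the stated inequality for large $N$. Finally, $R_{\rm feas}\le2R^*$ shows that $R^*>0$ and that the supremum equals 2. ∎
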